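\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\del}[1]{^{\setminus #1}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
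\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{Uniform Stabilization of High-Dimensional Learning Algorithms\\
at the Online Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an arbitrary learning algorithm with vector-valued outputs can be made uniformly stable. A \emph{stabilizer} refits the algorithm on subsets of the data that omit $\lambda$ points and returns a convex combination of the fits. Bagging is a stabilizer. It is known to be stable on average over the choice of a deleted point, and to fail for the worst choice.

We show that other weights succeed for the worst choice. For every norm and every bounded convex output set $W$, some stabilizer moves by at most $8\Reg_\lambda(W)/\lambda$ when any point is deleted from any dataset. Here $\Reg_\lambda(W)$ is the minimax regret of online linear optimization over $W$ in $\lambda$ rounds. For the unit ball of a Hilbert space, an explicit rule achieves $2/\sqrt\lambda$ in every dimension. Soloff, Barber and Willett obtained this rate in mean square.

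We prove matching lower bounds. When $\lambda$ is at most half the sample size, the optimal rate for the unit ball of $\ell_q^d$, $1<q\le\infty$, is $\Theta_q\big(\min\{d,\lambda\}^{1-1/\max\{q,2\}}/\lambda\big)$. Asking only for mean-square stability does not improve it.

Finally, ensembles from a class of Littlestone dimension $L$ can be made $O(\sqrt{L/\lambda})$-stable at all test points simultaneously. There are classes of VC dimension at most $8$ for which no stabilizer does better than a constant.
\end{abstract}

\section{Introduction}

Algorithmic stability limits the influence of any one training example on a fitted model. Its standard worst-case form is \emph{uniform stability}, which asks that the output change little for every dataset and every deleted example. Uniform stability yields high-probability generalization bounds~\cite{BE02,FV19}, and it is the sensitivity condition under which adding noise gives differential privacy. Most algorithms in use come with no such guarantee. It is therefore natural to look for a procedure that stabilizes an algorithm $A$ while treating it as a black box.

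The classical procedure is bagging~\cite{Bre96}. In its subsampling form, it runs $A$ on the subsets (or \emph{bags}) of size $m$ of a dataset of size $n$ and averages the results. Write $\lambda=n-m$. Soloff, Barber and Willett~\cite{SBW24a,SBW24b} proved that if $A$ takes values in the unit ball of a Hilbert space, then the bagged algorithm $\bar A$ satisfies
\begin{equation}\label{eq:bagging}
\frac1n\sum_{i=1}^n\big\|\bar A(S)-\bar A(S\del i)\big\|^2\le\frac{m}{(n-1)\lambda}
\end{equation}
for every dataset $S$, where $S\del i$ omits the $i$th point. The bound does not depend on the dimension, and it is useful even when each bag contains almost all of the data. However, it is an average over $i$. The same authors showed that bagging has no comparable guarantee for the worst $i$~\cite[Section~5]{SBW24a}.

\begin{example}\label{ex:marked}
Let $A$ output $+1$ if its input contains a marked point and $-1$ otherwise. If $S$ has one marked point, then $\bar A(S)=2m/n-1$. Deleting that point changes the output by $2m/n$, which is at least $1$ when the bags contain half of the data.
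\end{example}

This leaves open whether the failure belongs to ensembles in general or only to equal weights. There are two difficulties in choosing better weights.

First, the choice must itself be stable. In Example~\ref{ex:marked} we could discard the bags that contain the marked point. But when there are $\lambda+1$ marked points, no bag avoids them all, so the weights have to change gradually on the way there. For a general $A$, there may also be many competing sets of influential points.

Second, the coordinates of the output cannot be treated separately. For real outputs, rules based on maxima and minima over bags are available from the privacy literature~\cite{LRSS25}. Applying such a rule to each coordinate gives different weights in different coordinates. The result need not inherit any guarantee of $A$: it can violate a linear constraint that every fit satisfies, or have large convex loss when every fit has small loss. A single convex combination of the fits has neither defect. We thus arrive at the following problem:

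\begin{quote}
For which output spaces can every algorithm $A$ be made uniformly stable by returning a convex combination of its outputs on bags of size $n-\lambda$? What is the best stability, as a function of $\lambda$ and the dimension?
\end{quote}

To our knowledge, even for Euclidean outputs and $\lambda=n/2$, no dimension-free bound tending to zero was known.

\subsection{Our contributions and techniques}

Our main result applies to every norm. It bounds the achievable stability by a quantity from online learning.

\begin{theorem}[Informal version of \ref{thm:regret}]
Every algorithm with outputs in a bounded convex set $W$ can be made uniformly $O(\Reg_\lambda(W)/\lambda)$-stable, where $\Reg_\lambda(W)$ is the minimax regret of online linear optimization over $W$ in $\lambda$ rounds.
\end{theorem}

By the minimax theorem, it suffices to be stable on average against one known distribution over pairs of neighboring inputs. Such a distribution defines a random walk that repeatedly deletes and inserts data points. In $\lambda$ steps the walk touches at most $\lambda$ positions, so some bag is left untouched. We output the conditional expectation of the fit on that bag given the current state of the walk, averaged over time. This is a convex combination of available fits. Its movement is controlled by one forward and one backward martingale in $W$, and a martingale that moves a lot forces large regret.

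This argument proves existence only. We also give two explicit stabilizers. One is for Hilbert spaces. The other is for low dimensions, where it improves on the regret bound. Together with a lower bound, these results determine the optimal rate for $\ell_q$ balls.

\begin{theorem}[Informal version of \ref{thm:lq}]
For $\lambda\le n/2$ and $1<q\le\infty$, the optimal uniform stability and the optimal mean-square stability for the unit ball of $\ell_q^d$ are both of order $\min\{d,\lambda\}^{1-1/\max\{q,2\}}/\lambda$. In the Euclidean case the rate is $\sqrt{\min\{d,\lambda\}}/\lambda$.
\end{theorem}

Stabilization is a batch problem, so one might expect a statistical complexity measure to suffice in place of the online one. It does not.

\begin{theorem}[Informal version of \ref{thm:classes}]
In the supremum norm over test points, classes of Littlestone dimension $L$ admit uniform stability $O(\sqrt{L/\lambda})$, and this is optimal up to a factor $O(\sqrt{\log\lambda})$. Bounded VC dimension does not guarantee any rate that tends to zero.
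\end{theorem}

These results concern what is achievable without computational limits. Our stabilizers use all $\binom n\lambda$ fits, although Corollary~\ref{cor:blocks} trades stability for fewer fits. We do not claim that the regret bound is tight for every $W$, and our lower bounds assume that bags contain at least half of the data.

\subsection{Related work}

The assumption-free analysis of bagging is due to Soloff, Barber and Willett, first for real outputs~\cite{SBW24a} and then for Hilbert and Banach spaces~\cite{SBW24b}. Their guarantees average over the deleted point, and their tightness results concern bagging itself. Barber and Samworth~\cite{BS26} also study stability obtained by ensembling. Chakraborty, Luo and Barber~\cite{CLB26} compare the costs of worst-case and average-case stability in specific estimation problems. Dagan and Feldman~\cite{DF20} construct uniformly stable learners for all VC classes. This is consistent with our negative result, since they design the learner and do not have to follow a given one.

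Privacy wrappers address a related black-box problem. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25}, building on Fang, Dong and Yi~\cite{FDY22}, make a real-valued function monotone by maximizing it over large subsets, and then control its sensitivity through deletions. Afzali, Ashtiani and Smith~\cite{AAS26} treat vector-valued functions. They measure accuracy by membership in the convex hull of the values on large subsets, and they use the fact that this hull shrinks under deletions. We adopt their accuracy criterion, and Section~\ref{sec:explicit} uses both monotonicity ideas. The mean output of their evaluator lies near the hull and has stability about $d^{2.5}/\lambda$ for a finite output set in the unit ball of $\R^d$. Their use of Helly's theorem requires $\lambda>d$.

Testing a Lipschitz problem against reversible Markov chains is the method of Ball's extension theorem~\cite{Bal92}. Its martingale forms were developed by Naor, Peres, Schramm and Sheffield~\cite{NPSS06} and by Mendel and Naor~\cite{MN13}. That method smooths a function of the chain's state. We smooth a function of its whole path, which is what keeps the output in the required hull. The link between regret and martingale inequalities is standard~\cite{SST11}. Our explicit rules adapt Lasry--Lions regularization~\cite{LL86} and the functional Steiner point~\cite{Sel20}. Our VC construction is related to Willett's theorem that graphs of large girth fail property~A~\cite{Wil11}.

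\paragraph{Paper organization.} Section~\ref{sec:model} gives the model and the formal results. Section~\ref{sec:online} proves the regret bound, and Section~\ref{sec:explicit} describes the explicit stabilizers. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:inst} specializes these results and compares them with bagging. All omitted proofs are in the appendices.

\section{Black-box stabilization in high dimensions}\label{sec:model}

In this section, we define stabilizers and state our main results. We write $[n]=\{1,\dots,n\}$ and use $\CH$ for the convex hull. Let $W$ be a nonempty bounded convex subset of a real normed space $E$, and let $\cZ$ be an infinite data domain. Fix integers $n>\lambda\ge1$ and put $m=n-\lambda$.

A \emph{dataset} is a family $S=(z_i)_{i\in I}$ of points of $\cZ$, where $I$ is either $[n]$ or $[n]\setminus\{i\}$ for some $i$. It is \emph{full} if $I=[n]$, and in that case $S\del i$ denotes its restriction to $[n]\setminus\{i\}$. A \emph{bag} is an $m$-element subset $T$ of $[n]$. For $T\subseteq I$, the tuple $S_T$ lists the points indexed by $T$ in order. A \emph{base algorithm} is any map $A:\cZ^m\to W$.

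\begin{definition}[Table of fits]
A \emph{table} consists of an index set $I$ as above and a family $v=(v_T)$ of points of $W$, one for each bag $T\subseteq I$. Its hull is $K(v)=\CH(\{v_T:T\subseteq I\})$. If $I=[n]$, the table is \emph{full}, and $v\del i$ denotes its restriction to $[n]\setminus\{i\}$. The table of $A$ on $S$ is given by $v_T=A(S_T)$.
\end{definition}

\begin{definition}[Black-box stabilizer]
A \emph{stabilizer} is a map $G$ that receives a dataset $S$ and a table $v$ with the same index set and returns a point $G(S,v)\in K(v)$. We write $G_A(S)$ for its output when $v$ is the table of $A$ on $S$. We say that $G$ is
\begin{itemize}
\item \emph{uniformly $\beta$-stable} if $\max_{i}\|G_A(S)-G_A(S\del i)\|\le\beta$ for all $A$ and all full $S$;
\item \emph{mean-square $\beta$-stable} if $\frac1n\sum_{i}\|G_A(S)-G_A(S\del i)\|^2\le\beta^2$ for all $A$ and all full $S$.
\end{itemize}
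The infima of the achievable values of $\beta$ are denoted by $\beta_{\rm unif}(W)$ and $\beta_{\rm ms}(W)$.
\end{definition}

Clearly $\beta_{\rm ms}(W)\le\beta_{\rm unif}(W)$. A randomized base algorithm is covered by fixing its seed. Randomizing the stabilizer does not help, because its mean lies in $K(v)$ and is at least as stable by Jensen's inequality. The stabilizers we construct depend only on the table, and we write them as $G(v)$.

To define regret, fix a symmetric set $\cU$ of linear functionals such that $\|w\|=\sup_{u\in\cU}\ip uw$ for all $w\in E$. The dual unit ball is one such set. In round $t$ of the online game, a learner chooses $w_t\in E$ as a function of $u_1,\dots,u_{t-1}$ and then sees $u_t\in\cU$. Let
\[
\Reg_N(W)=\inf_{\text{learners}}\ \sup_{u_1,\dots,u_N\in\cU}\ \sup_{w\in W}\ \sum_{t=1}^N\ip{u_t}{w-w_t}.
\]
The learner may play outside $W$, which can only make this quantity smaller.

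\begin{theorem}[Stabilization at the regret rate]\label{thm:regret}
For every $W$ and all $n>\lambda\ge1$, there is a stabilizer that is uniformly $\beta$-stable with $\beta=8\Reg_\lambda(W)/\lambda$.
\end{theorem}

\begin{theorem}[Optimal rates for $\ell_q$ balls]\label{thm:lq}
Let $1<q\le\infty$, $1\le d\le\infty$ and $1\le\lambda\le n/2$, and let $W$ be the unit ball of $E=\ell_q^d$. Put $\rho=\min\{d,\lambda\}^{1-1/\max\{q,2\}}/\lambda$. Then
\[
\frac{\rho}{400}\le\beta_{\rm ms}(W)\le\beta_{\rm unif}(W)\le\max\Big\{8,\frac4{\sqrt{q-1}}\Big\}\,\rho .
\]
\end{theorem}

For a class $\cH\subseteq\{0,1\}^{\cX}$, we give $\CH(\cH)$ the norm $\|w\|=\sup_{x\in\cX}|w(x)|$. A point of $\CH(\cH)$ is a weighted ensemble, and $w(x)$ is its vote at $x$.

\begin{theorem}[Ensembles of classifiers]\label{thm:classes}
There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item If $\cH$ has Littlestone dimension $L$, then $\beta_{\rm unif}(\CH(\cH))\le C\sqrt{L/\lambda}$.
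\item Let $\lambda=bk\le n/2$, where $b$ is a positive integer and $k$ is a power of two. Some class of Littlestone dimension at most $L=b\log_2(2k)$ has $\beta_{\rm ms}(\CH(\cH))\ge\frac1{500}\sqrt{L/(\lambda\log_2(2\lambda))}$.
\item For all $\lambda\le n/2$, some finite class of VC dimension at most $8$ has $\beta_{\rm unif}(\CH(\cH))\ge1/96$.
\end{enumerate}
\end{theorem}

\section{Stabilization using online learning}\label{sec:online}

In this section, we prove Theorem~\ref{thm:regret}. The proof goes through the largest expected distance that a martingale can travel inside $W$.

\begin{definition}[Martingale variation]
Let $V_N(W)$ be the supremum of $\sum_{t=1}^N\E\|M_t-M_{t-1}\|$ over all $W$-valued martingales $M_0,\dots,M_N$ on finite probability spaces.
\end{definition}

A martingale can jump from the midpoint of a segment to a random endpoint and then stay there. Hence $\diam(W)\le2V_N(W)$ for every $N\ge1$.

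\begin{lemma}\label{lem:regret}
For every $N\ge1$, we have $V_N(W)\le2\Reg_N(W)$.
\end{lemma}

The next lemma concerns an observer who predicts a function of a Markov path while remembering only the current state. These predictions need not form a martingale, but they obey nearly the same bound.

\begin{lemma}\label{lem:markov}
Let $X_0,\dots,X_N$ be a Markov chain on a finite set, and let $Z\in W$ be any function of its path. Put $g_t(x)=\E[Z\mid X_t=x]$. Then
\[
\sum_{t=1}^N\E\big\|g_{t-1}(X_{t-1})-g_t(X_t)\big\|\le2V_N(W).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:online}. Theorem~\ref{thm:regret} follows from Lemma~\ref{lem:regret} and the next result.

\begin{theorem}[Main]\label{thm:main}
One can choose a point $G(x)\in K(x)$ for every table $x$ so that, for every full table $v$ and every $i\in[n]$,
\begin{equation}\label{eq:goal}
\|G(v)-G(v\del i)\|\le\frac{4V_\lambda(W)}{\lambda}.
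\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: one distribution.} Let $\pi$ be a finitely supported distribution on pairs $(v,i)$. We first find a choice of $G$ that satisfies \eqref{eq:goal} in expectation under $\pi$.

Draw $(v,i)\sim\pi$, and let $(X,X')$ be the two tables $v$ and $v\del i$ in uniformly random order. Then $X$ and $X'$ have the same law. So there is a stationary Markov chain $X_0,\dots,X_\lambda$ in which every pair $(X_{t-1},X_t)$ is distributed as $(X,X')$.

Each step of this chain joins a full table to one of its restrictions. Call the index missing from the restriction the \emph{label} of the step. A path has at most $\lambda$ labels, so some bag contains none of them. Let $T$ be the lexicographically first such bag. Both endpoints of every step have an entry at $T$, and the two entries are equal. Thus all the tables $X_0,\dots,X_\lambda$ have the same entry at $T$. Call it $Z$. It is a function of the path, and $Z\in K(X_t)$ for every $t$.

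For $x$ in the support of $X$, put
\[
g_t(x)=\E[Z\mid X_t=x],\qquad G(x)=\frac1\lambda\sum_{t=0}^{\lambda-1}g_t(x).
\]
Since $K(x)$ is convex, it contains every $g_t(x)$ and hence $G(x)$. For other tables, choose $G(x)\in K(x)$ arbitrarily. We have
\[
G(X)-G(X')=\frac1\lambda\sum_{t=1}^{\lambda}\big(g_{t-1}(X)-g_t(X')\big)+\frac{g_\lambda(X')-g_0(X')}\lambda .
\]
The $t$th summand has the same law as $g_{t-1}(X_{t-1})-g_t(X_t)$. Lemma~\ref{lem:markov} therefore gives
\[
\E_\pi\|G(v)-G(v\del i)\|=\E\|G(X)-G(X')\|\le\frac{2V_\lambda(W)+\diam(W)}\lambda\le\frac{4V_\lambda(W)}\lambda .
\]

\emph{Step 2: finitely many constraints.} Fix a finite set $P$ of pairs $(v,i)$. The choices of $G$ on the tables involved form a finite product of polytopes, which is compact and convex. For distributions $\pi$ on $P$, the function $\E_\pi\|G(v)-G(v\del i)\|$ is continuous, convex in $G$ and linear in $\pi$. By Step~1 and the minimax theorem (Theorem~\ref{thm:minimax}), a single choice of $G$ satisfies \eqref{eq:goal} for all pairs in $P$.

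\emph{Step 3: all constraints.} The product of the sets $K(x)$ over all tables $x$ is compact by Tychonoff's theorem. Each instance of \eqref{eq:goal} defines a closed subset of this product. By Step~2, any finitely many of these subsets have a common point. Hence all of them do.
\end{proof}

\begin{remark}[Measurability]
If $W$ is separable, the stabilizer can be made Borel measurable at an additive cost of $2\varepsilon$, for any $\varepsilon>0$. Round each entry of the table to the first point within distance $\varepsilon$ in a fixed dense sequence of $W$. There are countably many rounded tables, and for each we fix convex weights that represent its value under $G$. Apply these weights to the unrounded entries.
\end{remark}

\section{Explicit stabilizers}\label{sec:explicit}

In this section, we give two stabilizers that are defined by formulas. For a table $v$ with index set $I$ and a set $D\subseteq[n]$ with $|D|<\lambda$, let
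\[
K_D(v)=\CH(\{v_T:T\subseteq I\setminus D\}).
\]
This set is nonempty, because $|I\setminus D|\ge m$. Both constructions rest on the following fact: charging for deletions turns a monotone function of the hull into a function with small sensitivity.

\begin{claim}\label{claim:envelope}
Let $F$ be a function on nonempty polytopes in $W$ that is nondecreasing under inclusion and takes values in an interval of length $\omega$. Put
\[
\widehat F(v)=\min_{|D|<\lambda}\Big\{F(K_D(v))+\frac{\omega|D|}\lambda\Big\}.
\]
Then $0\le\widehat F(v)-\widehat F(v\del i)\le\omega/\lambda$ for every full table $v$ and every $i$.
\end{claim}

The first stabilizer applies the claim to negative squared distances. A quadratic regularizer makes the minimizer stable but pulls it toward the origin. Rescaling returns it to the hull.

\begin{algorithm}[ht]
\caption{Stabilizer for Hilbert spaces}\label{alg:hilbert}
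\begin{algorithmic}[1]
\Require A table $v$ with entries in the unit ball of a Hilbert space.
\State Define $\displaystyle\Psi_v(x)=2\|x\|^2+\max_{|D|<\lambda}\Big\{\dist(x,K_D(v))^2-\frac{16|D|}{9\lambda}\Big\}$.
\State Let $x_v$ be the minimizer of $\Psi_v$ over the whole space.
\State \Return $3x_v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hilbert}
The output of Algorithm~\ref{alg:hilbert} lies in $K(v)$, and the algorithm is uniformly $(2/\sqrt\lambda)$-stable.
\end{theorem}

The second stabilizer applies the claim to support functions. It uses a random direction to select one fit and then averages over the direction.

\begin{algorithm}[ht]
\caption{Stabilizer for outputs of bounded $\ell_1$ norm}\label{alg:gradient}
\begin{algorithmic}[1]
\Require A bound $R$ and a table $v$ with entries in $\{w\in\R^d:\|w\|_1\le R\}$.
\State For $\theta\in[-1,1]^d$, define $\displaystyle\Phi_v(\theta)=\min_{|D|<\lambda}\Big\{\max_{w\in K_D(v)}\ip\theta w+\frac{2R|D|}\lambda\Big\}$.
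\State Let $\theta$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$.
\State \Return $\E[\nabla\Phi_v(\theta)]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gradient}
The output $G(v)$ of Algorithm~\ref{alg:gradient} lies in $K(v)$. For every full table $v$ and every $i$, it satisfies $\|G(v)-G(v\del i)\|_2\le\pi R/\lambda$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:explicit}.

\section{Lower bounds for black-box stabilization}\label{sec:lower}

In this section, we give two obstructions that apply to all stabilizers. The first is a shattering condition, and it limits even mean-square stability.

\begin{definition}[Cubes]
We say that $W$ \emph{covers an $(r,\gamma)$-cube} if there are linear functionals $u_1,\dots,u_r$ of norm at most $1$ such that $\{(\ip{u_j}w)_{j\in[r]}:w\in W\}$ contains a translate of $[-\gamma,\gamma]^r$.
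\end{definition}

\begin{theorem}\label{thm:cube}
If $W$ covers an $(r,\gamma)$-cube and $r\le\lambda\le n/2$, then $\beta_{\rm ms}(W)\ge\gamma r/(250\lambda)$.
\end{theorem}

The hard base algorithm holds a majority vote in each of $r$ groups of data points. If the margins are a large enough multiple of $\lambda/r$, then no bag can spoil too many of the votes, and the stabilizer must correlate with their outcomes. Yet each vote can be reversed by changing $O(\lambda/r)$ points.

The second obstruction involves no large shattered set.

\begin{theorem}\label{thm:vc}
For all $\lambda\le n/2$, there is a finite class $\cH$ of VC dimension at most $8$ such that $\beta_{\rm unif}(\CH(\cH))\ge1/96$. This holds even if stability is required only for base algorithms with outputs in $\cH$.
\end{theorem}

Here each hypothesis orients the edges near one vertex of a $3$-regular graph of large girth toward that vertex. We attach a table to every vertex, so that adjacent vertices have similar tables. At each vertex, every fit orients at least two of the three incident edges inward. The outputs at the two ends of some edge must then disagree about its direction. Both theorems are proved in Appendix~\ref{app:lower}.

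\section{Instantiations}\label{sec:inst}

In this section, we specialize the preceding bounds and describe which guarantees of the base algorithm survive stabilization. The proofs are in Appendix~\ref{app:inst}.

\subsection{Norm balls and probability vectors}

For the unit ball of $\ell_q^d$, we use Algorithm~\ref{alg:gradient} when $d\le\lambda$ and Theorem~\ref{thm:main} when $d>\lambda$. Theorem~\ref{thm:cube} matches both bounds, which gives Theorem~\ref{thm:lq}.

Algorithm~\ref{alg:gradient} also applies, with $R=1$, to algorithms that output a probability vector over $d\ge2$ classes or models. It makes them uniformly $(\pi/\lambda)$-stable in the Euclidean norm, whatever the value of $d$. This rate is optimal for $\lambda\le n/2$, because the simplex covers a $(1,1/2)$-cube.

\subsection{Ensembles of classifiers}

For $W=\CH(\cH)$ with the supremum norm, we can take $\cU$ to be the signed point evaluations. The online game is then agnostic online classification, whose regret is controlled by the Littlestone dimension. This gives the first part of Theorem~\ref{thm:classes}. The weights of the ensemble do not depend on the test point, so sampling from them gives a proper randomized learner whose expected loss is uniformly stable.

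\subsection{Guarantees inherited from the base algorithm}

Any convex condition satisfied by all the fits is satisfied by the stabilized output. We record two consequences.

\begin{corollary}[Empirical risk]\label{cor:erm}
Let $\ell:W\times\cZ\to[0,1]$ be convex and $1$-Lipschitz in its first argument. Suppose that $A$ always minimizes the average loss on its input up to an additive error $\alpha$. If $G$ is a uniformly $\beta$-stable stabilizer, then for every full $S$, the output $G_A(S)$ minimizes the average loss on $S$ up to $\alpha+\lambda/n$. Moreover, $|\ell(G_A(S),z)-\ell(G_A(S\del i),z)|\le\beta$ for all $i$ and $z$.
\end{corollary}

\begin{corollary}[From high confidence to uniform stability]\label{cor:blocks}
Let $W$ be the unit ball of a separable Hilbert space, let $n=2m$, and let $\kappa$ divide $m$. There is a uniformly $(2/\sqrt\kappa)$-stable stabilizer $G$ that uses at most $4^\kappa$ fits. For every measurable $A$, every distribution $P$ and every closed convex set $C$,
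\[
\Pr_{S\sim P^n}[G_A(S)\notin C]\le4^\kappa\Pr_{S'\sim P^m}[A(S')\notin C].
\]
\end{corollary}

\subsection{Comparison with the bagging baseline}

Consider the unit ball of a Hilbert space and bags of size $m\ge n/2$. The square root of the right side of \eqref{eq:bagging} is at least $1/\sqrt{2\lambda}$. So the worst-case guarantee of Algorithm~\ref{alg:hilbert} is within a factor $2\sqrt2$ of the mean-square guarantee of bagging, and the two methods use the same fits.

Now suppose that the base algorithm needs $m$ points and that we want uniform stability $\beta$. By Example~\ref{ex:marked} and Theorem~\ref{thm:hilbert}, the required sample sizes satisfy
\[
n_{\rm bagging}\ge\frac{2m}\beta,\qquad n_{\rm ours}\le m+\Big\lceil\frac4{\beta^2}\Big\rceil .
\]
With suitable weights, the extra data needed for uniform stability depends neither on $m$ nor on the dimension.

\section*{AI Disclosure}
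This paper, including its proofs, was produced by an AI model. It has not been independently verified.

\appendix

\section{Preliminaries}

Apart from textbook facts, our proofs use the following results.

\begin{theorem}[Minimax theorem~\cite{Sio58}]\label{thm:minimax}
Let $P$ and $Q$ be nonempty compact convex sets in finite-dimensional spaces. If $f:P\times Q\to\R$ is continuous, convex in its first argument and concave in its second, then $\min_P\max_Qf=\max_Q\min_Pf$.
\end{theorem}

\begin{theorem}[Strong convexity of $\ell_q$~\cite{BCL94}]\label{thm:bcl}
Let $1<q\le2$ and $\psi(x)=\|x\|_q^2$. Then $\psi(x+h)\ge\psi(x)+\ip{\nabla\psi(x)}h+(q-1)\|h\|_q^2$ for all $x,h\in\ell_q$.
\end{theorem}

\begin{theorem}[Online classification~\cite{ABDMNY21}]\label{thm:online}
For every class of Littlestone dimension $L$ and every $N$, some randomized online learner has expected regret $O(\sqrt{LN})$ in the zero-one loss on every sequence of $N$ labeled examples.
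\end{theorem}

\begin{theorem}[Graphs of large girth~\cite{ES63}]\label{thm:girth}
For every $g\ge3$, there is a $3$-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices.
\end{theorem}

\section{Omitted proofs from Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $(M_t)$ be a $W$-valued martingale for a filtration $(\cF_t)$ on a finite probability space, and let $\varepsilon>0$. Choose an $\cF_t$-measurable $u_t\in\cU$ with
\[
\ip{u_t}{M_t-M_{t-1}}\ge\|M_t-M_{t-1}\|-\varepsilon .
\]
Conditionally on $\cF_N$, draw $u_1',\dots,u_N'$ independently, where $u_t'$ follows the conditional law of $u_t$ given $\cF_{t-1}$. Let $\xi_t$ be $u_t$ or $-u_t'$ according to an independent fair coin. Since $\cU$ is symmetric, $\xi_t\in\cU$.

Let $\cG_t$ be generated by $\cF_t$ and the extra variables of rounds $1,\dots,t$. Those variables are conditionally independent of $\cF_N$ given $\cF_t$, so $(M_t)$ is also a martingale for $(\cG_t)$. Given $\cG_{t-1}$, the variable $u_t'$ has the same law as $u_t$ and is independent of $M_t$. In particular, $\E[\xi_t\mid\cG_{t-1}]=0$.

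Run any learner on $\xi_1,\dots,\xi_N$. Both $w_t$ and $M_{t-1}$ are $\cG_{t-1}$-measurable, so $\E\ip{\xi_t}{w_t}=\E\ip{\xi_t}{M_{t-1}}=0$. Also, $\E\ip{\xi_t}{M_N}=\E\ip{\xi_t}{M_t}$ and $\E\ip{u_t'}{M_t-M_{t-1}}=0$. Hence
\[
\E\ip{\xi_t}{M_N-w_t}=\E\ip{\xi_t}{M_t-M_{t-1}}=\tfrac12\E\ip{u_t}{M_t-M_{t-1}}\ge\tfrac12\big(\E\|M_t-M_{t-1}\|-\varepsilon\big).
\]
Since $M_N\in W$, the sum of the left side over $t$ is at most the learner's worst-case regret. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Define
\[
M_t=\E[Z\mid X_0,\dots,X_t],\qquad M_t'=\E[Z\mid X_t,\dots,X_N],\qquad Y_t=\E[Z\mid X_{t-1},X_t].
\]
Since $W$ is convex, $M_0,\dots,M_N$ and $M_N',\dots,M_0'$ are $W$-valued martingales.

Given $X_{t-1}$, the state $X_t$ is independent of $(X_0,\dots,X_{t-1})$. Therefore
\[
\E[M_{t-1}\mid X_{t-1},X_t]=\E[M_{t-1}\mid X_{t-1}]=g_{t-1}(X_{t-1}).
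\]
The tower rule gives $\E[M_t\mid X_{t-1},X_t]=Y_t$. By Jensen's inequality,
\[
\E\|Y_t-g_{t-1}(X_{t-1})\|\le\E\|M_t-M_{t-1}\|.
\]
Likewise, given $X_t$, the state $X_{t-1}$ is independent of $(X_t,\dots,X_N)$. So $\E[M_t'\mid X_{t-1},X_t]=g_t(X_t)$, while $\E[M_{t-1}'\mid X_{t-1},X_t]=Y_t$. This gives
\[
\E\|Y_t-g_t(X_t)\|\le\E\|M_{t-1}'-M_t'\|.
\]
Add the two bounds, apply the triangle inequality, and sum over $t$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:explicit}}\label{app:explicit}

\begin{proof}[Proof of Claim~\ref{claim:envelope}]
For every $D$ we have $K_D(v\del i)\subseteq K_D(v)$, so $\widehat F(v\del i)\le\widehat F(v)$.

For the other inequality, let $D$ attain the minimum for $v\del i$. If $|D|\le\lambda-2$, then $D\cup\{i\}$ is allowed in the minimum for $v$, and $K_{D\cup\{i\}}(v)=K_D(v\del i)$. Hence $\widehat F(v)\le\widehat F(v\del i)+\omega/\lambda$. If $|D|=\lambda-1$, use the empty set for $v$:
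\[
\widehat F(v)\le F(K(v))\le F(K_D(v\del i))+\omega=\widehat F(v\del i)+\omega/\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Let $P_D$ be the nearest-point projection onto $K_D(v)$. The function $\dist(x,K_D(v))^2$ is convex and differentiable, with gradient $2(x-P_Dx)$. Thus $\Psi_v$ is the sum of $2\|x\|^2$ and a continuous convex function. It has a unique minimizer $x_v$, and
\begin{equation}\label{eq:growth}
\Psi_v(y)\ge\Psi_v(x_v)+2\|y-x_v\|^2\qquad\text{for all }y.
\end{equation}

The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So there are convex weights $\alpha_D$ with
\[
0=4x_v+2\sum_D\alpha_D(x_v-P_Dx_v).
\]
This says that $3x_v=\sum_D\alpha_DP_Dx_v$, which lies in $K(v)$. In particular, $\|x_v\|\le1/3$.

Now let $v$ be full, let $v'=v\del i$, and put $\Delta=\Psi_{v'}-\Psi_v$. For $\|x\|\le1/3$, the function $F(K)=-\dist(x,K)^2$ is nondecreasing in $K$ and takes values in $[-16/9,0]$. Claim~\ref{claim:envelope} gives $0\le\Delta(x)\le16/(9\lambda)$. Apply \eqref{eq:growth} to $v$ at $y=x_{v'}$ and to $v'$ at $y=x_v$, and add the results:
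\[
4\|x_v-x_{v'}\|^2\le\Delta(x_v)-\Delta(x_{v'})\le\frac{16}{9\lambda}.
\]
Hence $\|3x_v-3x_{v'}\|^2\le4/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
The function $\Phi_v$ is a minimum of maxima of finitely many affine functions, each of which has an entry of $v$ as its gradient. So $\Phi_v$ is Lipschitz, and outside a finite union of hyperplanes its gradient is an entry of $v$. Therefore $G(v)\in K(v)$.

Let $v$ be full and put $\Delta=\Phi_v-\Phi_{v\del i}$. For $\theta\in[-1,1]^d$, the function $F(K)=\max_{w\in K}\ip\theta w$ is nondecreasing in $K$ and takes values in $[-R,R]$. Claim~\ref{claim:envelope} gives $|\Delta(\theta)-R/\lambda|\le R/\lambda$.

Let $p(t)=\cos^2(\pi t/2)$ and $\zeta_j=-p'(\theta_j)/p(\theta_j)=\pi\tan(\pi\theta_j/2)$. The variables $\zeta_j$ are independent, with mean $0$ and variance $\pi^2\int_{-1}^1\sin^2(\pi t/2)\,dt=\pi^2$. Since $p(\pm1)=0$, integration by parts in each coordinate gives
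\[
G(v)-G(v\del i)=\E[\nabla\Delta(\theta)]=\E\big[(\Delta(\theta)-R/\lambda)\,\zeta\big].
\]
The inner product of this vector with any Euclidean unit vector $u$ is at most $(R/\lambda)\,\E|\ip u\zeta|\le\pi R/\lambda$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $u_1,\dots,u_r$ witness the cube, and let $(t_1,\dots,t_r)$ be its center. Let $G$ be a mean-square $\beta$-stable stabilizer.

\emph{The base algorithm.} Partition $[n]$ into groups $I_1,\dots,I_r$ whose sizes $s_j$ are at least $\lfloor n/r\rfloor$. Since $n/r\ge2$,
\[
s_j\ge\frac{2n}{3r}\ge\frac{4\lambda}{3r}.
\]
Identify $2r$ points of $\cZ$ with $[r]\times\{\pm1\}$. We use datasets in which $z_i=(j,b_i)$ for $i\in I_j$. On the bag $T$, the base algorithm returns a point $w\in W$ with
\[
\ip{u_j}w=t_j+\gamma\sign\Big(\sum_{i\in T\cap I_j}b_i\Big)\qquad\text{for all }j,
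\]
where $\sign(0)=0$. Put $f_j(S)=(\ip{u_j}{G_A(S)}-t_j)/\gamma$.

\emph{A random dataset.} Let $L_j$ be the largest integer that is at most $\min\{s_j,5\lambda/r\}$ and has the parity of $s_j$. Either $L_j=s_j$, or $L_j\ge5\lambda/r-2\ge3\lambda/r$. Put $a_j=(s_j-L_j)/2$. For integers $k$ with $a_j\le k\le s_j-a_j$, define
\[
c_j(k)=\frac{\mathbf 1\{k>a_j\}}{\sqrt k}+\frac{\mathbf 1\{k<s_j-a_j\}}{\sqrt{s_j-k}},
\]
where a term whose indicator vanishes is $0$. The sum $C_j=\sum_kc_j(k)$ satisfies
\begin{equation}\label{eq:Cj}
C_j=2\sum_{k=a_j+1}^{s_j-a_j}\frac1{\sqrt k}\le4\big(\sqrt{s_j-a_j}-\sqrt{a_j}\big)\le\frac{4L_j}{\sqrt{s_j}}\le20\lambda\sqrt{\frac3{2rn}}.
\end{equation}

We generate the groups independently. Let $\sigma_j$ equal $+1$, $-1$ or $0$ with probabilities $7/16$, $7/16$ and $1/8$. The number $k_j$ of positive signs in group $j$ is $s_j-a_j$ if $\sigma_j=1$, and it is $a_j$ if $\sigma_j=-1$. If $\sigma_j=0$, it is drawn from the distribution $c_j/C_j$. Given $k_j$, the positions of the positive signs are uniformly random. When $\sigma_j\ne0$, the signs in group $j$ sum to $\sigma_jL_j$.

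\emph{The output correlates with $\sigma$.} Fix a bag $T$, and let $d_j=|I_j\setminus T|$, so that $\sum_jd_j=\lambda$. If $\sigma_j\ne0$, then
\[
\sigma_j\sign\Big(\sum_{i\in T\cap I_j}b_i\Big)\ge1-\frac{3r}{4\lambda}d_j .
\]
Indeed, if $d_j<L_j$, the left side is $1$. If $d_j\ge L_j=s_j$, the left side is $0$ and the right side is at most $0$. If $d_j\ge L_j\ge3\lambda/r$, the right side is less than $-1$. Sum over the groups with $\sigma_j\ne0$. Since $G_A(S)$ is a convex combination of the fits, we get $\sum_j\sigma_jf_j(S)\ge|\{j:\sigma_j\ne0\}|-3r/4$.

Let $h_j(k)=\E[f_j(S)\mid k_j=k]$. Given $k_j$, the dataset is independent of $\sigma_j$. Taking expectations therefore gives
\begin{equation}\label{eq:corr}
\frac7{16}\sum_{j=1}^r\big(h_j(s_j-a_j)-h_j(a_j)\big)\ge\frac r8 .
\end{equation}

\emph{Stability limits the correlation.} Define $e_j(k)\ge0$ and $E_j$ by
\[
e_j(k)^2=\E\Big[\sum_{i\in I_j}\big(f_j(S)-f_j(S\del i)\big)^2\ \Big|\ k_j=k\Big],\qquad E_j=\E\big[e_j(k_j)^2\big].
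\]
Each $u_j$ has norm at most $1$, so $\sum_jE_j\le n\beta^2/\gamma^2$.

Let $a_j\le k<s_j-a_j$. Draw a dataset $S_+$ conditionally on $k_j=k+1$. Choose a uniformly random index $i\in I_j$ with a positive sign, and flip that sign to obtain $S_-$. Then $S_-$ has the conditional law given $k_j=k$, and given $S_-$, the index $i$ is uniform among its $s_j-k$ negative indices in $I_j$. Since $S_+\del i=S_-\del i$, the Cauchy--Schwarz inequality gives
\[
h_j(k+1)-h_j(k)\le\frac{e_j(k+1)}{\sqrt{k+1}}+\frac{e_j(k)}{\sqrt{s_j-k}}.
\]
Sum over $k$. Using Cauchy--Schwarz again, together with $\Pr[k_j=k]\ge c_j(k)/(8C_j)$, we obtain
\[
h_j(s_j-a_j)-h_j(a_j)\le\sum_kc_j(k)e_j(k)\le C_j\sqrt{8E_j}.
\]
Finally, $\sum_j\sqrt{E_j}\le\sqrt{rn}\,\beta/\gamma$. Combining this with \eqref{eq:Cj} and \eqref{eq:corr} yields
\[
\frac r8\le\frac7{16}\cdot20\sqrt{12}\cdot\frac{\lambda\beta}\gamma\le\frac{31\lambda\beta}\gamma .
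\]
Hence $\beta\ge\gamma r/(248\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Put $r=n+5$. By Theorem~\ref{thm:girth}, there is a $3$-regular graph $\Gamma$ with girth at least $6r+2$ and at most $2^{6r+3}$ vertices. Every ball of radius at most $3r$ in $\Gamma$ induces a tree. Let $\cX$ be the set of ordered pairs of adjacent vertices. For each vertex $\tau$, define
\[
h_\tau(a,b)=\mathbf 1\{\dist(b,\tau)<\dist(a,\tau)\le r\},
\]
and let $\cH$ be the class of these functions.

\emph{The VC dimension.} Suppose that a set $P\subseteq\cX$ of size $9$ is shattered. Then some $h_{\tau_0}$ equals $1$ on all of $P$. If $h_\tau$ is not identically $0$ on $P$, then $\dist(\tau,\tau_0)\le2r$. The ball of radius $r$ around such a $\tau$ lies in the tree induced by the ball of radius $3r$ around $\tau_0$. Within this tree, $h_\tau(a,b)=1$ exactly when
\[
\text{(i) $(a,b)$ points toward $\tau$,}\qquad\text{and}\qquad\text{(ii) $\dist(a,\tau)\le r$.}
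\]

Every edge of $P$ points toward $\tau_0$. So it fails (i) exactly when it lies on the path from $\tau_0$ to $\tau$. The set of such edges is either empty or determined by its member farthest from $\tau_0$. Thus (i) has at most $10$ patterns on $P$.

Balls in a tree cannot shatter three vertices. To see this, let $\mu$ be the median of $a,b,c$, and suppose that $a$ is the closest of the three to $\mu$. For any center $\tau$, the path from $\tau$ to one of $b$ and $c$ passes through $\mu$, so $\dist(\tau,a)\le\max\{\dist(\tau,b),\dist(\tau,c)\}$. By the Sauer--Shelah lemma, (ii) has at most $1+9+36=46$ patterns on $P$.

Including the zero pattern, $\cH$ has at most $461<2^9$ patterns on $P$. This is a contradiction, so the VC dimension is at most $8$.

\emph{The tables.} Independently for each edge $e$ of $\Gamma$, draw $8$ independent uniform indices from $[n]$, and let $J_e$ be the set they form. For a bag $T$, call $e$ \emph{$T$-open} if $J_e\cap T=\emptyset$. Since $|T|\ge n/2$, this has probability at most $2^{-8}$. There are at most $2^n$ bags, and there are at most $2^{6r+3}\cdot3\cdot2^{r-1}\le2^{7r+4}$ paths with $r$ edges. The probability that some such path is $T$-open for some $T$ is therefore at most $2^{n+7r+4-8r}=1/2$. Fix sets $J_e$ for which this does not happen.

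For each bag $T$, choose one vertex in each connected component of the spanning subgraph of $T$-open edges. Let $\tau_T(a)$ be the vertex chosen in the component of $a$. Then $\dist(a,\tau_T(a))\le r-1$. Attach to each vertex $a$ the full table $v^a$ with entries
\[
v^a_T=h_{\tau_T(a)}.
\]
If $e=\{a,b\}$ is an edge, then $v^a$ and $v^b$ agree on every bag that is disjoint from $J_e$.

\emph{Adjacent vertices receive close outputs.} Let $G$ be uniformly $\beta$-stable. Fix a full dataset $S$ of distinct points. Let $v$ and $v'$ be full tables with entries in $\cH$ that agree on all bags avoiding an index $i$. Form $S'$ by replacing the $i$th point of $S$ with a new point. There is a base algorithm whose tables on $S$ and $S'$ are $v$ and $v'$, respectively. There is another whose table is $v'$ on both. Since $S\del i=(S')\del i$, stability for these two algorithms gives
\[
\|G(S,v)-G(S,v')\|\le\|G(S,v)-G(S',v')\|+\|G(S',v')-G(S,v')\|\le4\beta .
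\]

Put $y_a=G(S,v^a)$. For an edge $e=\{a,b\}$, we can turn $v^a$ into $v^b$ in at most $8$ such steps: for each $i\in J_e$ in turn, overwrite the entries of the bags containing $i$ with those of $v^b$. Hence $\|y_a-y_b\|\le32\beta$.

\emph{Some adjacent vertices receive distant outputs.} Suppose that $\dist(a,\tau)\le r-1$. The ball of radius $r$ around $\tau$ induces a tree that contains $a$ and its neighbors. So $h_\tau(a,b)+h_\tau(b,a)=1$ for every neighbor $b$ of $a$, and $\sum_bh_\tau(a,b)\le1$. The output $y_a$ is a convex combination of such hypotheses, so it satisfies the same two relations. For a uniformly random $(a,b)\in\cX$, it follows that
\[
\E[y_a(a,b)]\le\frac13,\qquad\E[y_b(a,b)]=1-\E[y_b(b,a)]\ge\frac23 .
\]
Therefore $32\beta\ge1/3$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:inst}}\label{app:inst}

We use one fact about Hadamard matrices. For a power of two $k$, let $H_k$ be a symmetric $k\times k$ matrix with entries $\pm1$ and $H_k^2=kI$. For $s\in[-1,1]^k$ and $1\le q\le2$,
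\begin{equation}\label{eq:hadamard}
\|H_ks\|_q\le k^{1/q-1/2}\|H_ks\|_2\le k^{1/q+1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
\emph{Upper bound for $d\le\lambda$.} Apply Theorem~\ref{thm:gradient} with $R=d^{1-1/q}$. If $q\ge2$, then $\|\cdot\|_q\le\|\cdot\|_2$, and the stability is at most $\pi d^{1-1/q}/\lambda$. If $q<2$, then $\|\cdot\|_q\le d^{1/q-1/2}\|\cdot\|_2$, and it is at most $\pi\sqrt d/\lambda$. Both bounds equal $\pi\rho$.

\emph{Upper bound for $d>\lambda$.} We bound $V_\lambda(W)$ and apply Theorem~\ref{thm:main}. Let $M_0,\dots,M_\lambda$ be a martingale in $W$.

If $q\le2$, take expectations in Theorem~\ref{thm:bcl} with $x=M_{t-1}$ and $h=M_t-M_{t-1}$. The linear term vanishes, and summing over $t$ gives $(q-1)\sum_t\E\|M_t-M_{t-1}\|_q^2\le1$. By Cauchy--Schwarz, $V_\lambda(W)\le\sqrt{\lambda/(q-1)}$.

If $2<q<\infty$, consider the linear map that sends a scalar random variable to its sequence of martingale differences. It has norm at most $1$ from $L_2$ to $\ell_2(L_2)$, and norm at most $2$ from $L_\infty$ to $\ell_\infty(L_\infty)$. By the Riesz--Thorin theorem, it has norm at most $2$ from $L_q$ to $\ell_q(L_q)$. Summing over coordinates gives $\sum_t\E\|M_t-M_{t-1}\|_q^q\le2^q$. By H\"older's inequality, $V_\lambda(W)\le2\lambda^{1-1/q}$. For $q=\infty$, this last bound is trivial.

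\emph{Lower bound.} If $q\ge2$, let $r=\min\{d,\lambda\}$. The first $r$ coordinate functionals show that $W$ covers an $(r,r^{-1/q})$-cube. Theorem~\ref{thm:cube} gives $\beta_{\rm ms}(W)\ge\rho/250$.

If $q<2$, let $r$ be the largest power of two that is at most $\min\{d,\lambda\}$, and work in the first $r$ coordinates. Let $u_j$ be the $j$th row of $r^{1/q-1}H_r$, which has dual norm $1$. For $s\in[-1,1]^r$, the vector $w=r^{-1/q-1/2}H_rs$ lies in $W$ by \eqref{eq:hadamard}, and $\ip{u_j}w=s_j/\sqrt r$. So $W$ covers an $(r,r^{-1/2})$-cube. Theorem~\ref{thm:cube} gives $\beta_{\rm ms}(W)\ge\sqrt r/(250\lambda)\ge\rho/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
For the first part, let $\cU$ consist of the functionals $w\mapsto(2y-1)w(x)$, where $x\in\cX$ and $y\in\{0,1\}$. Run the learner of Theorem~\ref{thm:online}, and let $w_t(x)$ be the probability that it predicts $1$ at $x$ in round $t$. Its expected loss on $(x,y)$ is $y-(2y-1)w_t(x)$, and the same formula gives the loss of a hypothesis. A linear function has the same supremum over $\cH$ and $\CH(\cH)$. Hence $\Reg_\lambda(\CH(\cH))=O(\sqrt{L\lambda})$, and Theorem~\ref{thm:regret} applies.

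For the second part, let $\cH_0\subseteq\{0,1\}^k$ consist of the $2k$ vectors $(\mathbf 1\pm c)/2$, where $c$ is a column of $H_k$. Let $\cH=\cH_0^b$, a class on $bk=\lambda$ points. Its Littlestone dimension is at most $\log_2|\cH|=L$. We have
\[
\CH(\cH_0)=\{(\mathbf 1+H_kw)/2:\|w\|_1\le1\}.
\]
By \eqref{eq:hadamard}, we may take $w=k^{-3/2}H_ks$ for any $s\in[-1,1]^k$, and then $H_kw=s/\sqrt k$. Thus $\CH(\cH)=\CH(\cH_0)^b$ covers a $(\lambda,1/(2\sqrt k))$-cube. Theorem~\ref{thm:cube} gives $\beta_{\rm ms}(\CH(\cH))\ge1/(500\sqrt k)$. The claim follows because $1/k=b/\lambda\ge L/(\lambda\log_2(2\lambda))$.

The third part is Theorem~\ref{thm:vc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
For every $w\in W$ and every bag $T$,
\[
\sum_{i=1}^n\ell(A(S_T),z_i)\le\sum_{i\in T}\ell(w,z_i)+m\alpha+\lambda\le\sum_{i=1}^n\ell(w,z_i)+n\alpha+\lambda .
\]
By convexity, the same bound holds with $G_A(S)$ in place of $A(S_T)$. The second statement follows from the Lipschitz condition.
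\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Split $[n]$ into $2\kappa$ fixed blocks of equal size, and treat each block as a single data point. Run Algorithm~\ref{alg:hilbert} with $2\kappa$ in place of $n$ and $\kappa$ in place of $\lambda$. When a point is missing, discard its whole block. By Theorem~\ref{thm:hilbert}, this rule is uniformly $(2/\sqrt\kappa)$-stable.

The rule uses at most $\binom{2\kappa}\kappa\le4^\kappa$ bags, each of size $m$. If $S\sim P^n$, then the data in each bag has law $P^m$. If all the fits lie in $C$, then so does the output. A union bound completes the proof.
\end{proof}

\end{document}
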